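# Risk-Sensitive Reinforcement Learning from Outcome Feedback: An Exponential Separation and an Analyticity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-sensitive RL with outcome feedback, where the learner sees its states, its actions and the total reward of each episode, but not the individual rewards. Risk-neutral RL remains polynomially learnable in this setting. We show that conditional value-at-risk (CVaR) does not. In an MDP with one state, two actions and horizon $H$, reaching accuracy of order $H^{-5/2}$ takes $\Omega(2^H)$ episodes, so no sample-efficient reduction to risk-neutral RL exists. We then find the exact exponent: the worst-case sample complexity of CVaR over MDPs of size $\mathrm{poly}(1/\varepsilon)$ is $\exp(\tilde\Theta(\varepsilon^{-2/5}))$. The upper bound holds for every optimized certainty equivalent (OCE). Finally, we identify the risks that escape this barrier. A strictly risk-averse OCE is polynomially learnable on every bounded range of returns if and only if its utility is real-analytic.

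## 1 Introduction

In many applications of reinforcement learning (RL), an episode is graded only once, at its end. When the objective is the mean return, this *outcome feedback* is nearly as useful as per-step rewards, and tabular MDPs remain learnable from polynomially many episodes (Efroni et al., 2021; Jia et al., 2025). Safety-critical applications, however, call for objectives that are sensitive to bad outcomes.

Wang, Liang, Kallus and Sun (2024) showed that risk sensitivity is also cheap when per-step rewards are observed. They consider the optimized certainty equivalent (Ben-Tal and Teboulle, 2007) of the return $Z=\sum_{h=1}^H r_h$,
$$\mathrm{OCE}_u(\pi)=\max_{b\in\mathbb R}\{b+\mathbb E_\pi[u(Z-b)]\}.$$
The hinge utility $u(t)=\min(t/\tau,0)$ gives $\mathrm{CVaR}_\tau$, and other utilities give entropic risk and mean-variance. They reduce every OCE to risk-neutral RL in an augmented MDP that tracks the budget $b-r_1-\dots-r_{h-1}$, and they propose language model finetuning as a next application. In such applications the individual rewards, and hence the budget, are often unavailable.

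In this paper, we ask whether risk-sensitive RL is still as easy as risk-neutral RL when only outcomes are observed. The key technical challenge is that the law of the return along a trajectory is a convolution of unknown reward laws. Means add under convolution, but finer features can be erased by a single summand.

Our main contributions are as follows.

1. We prove an exponential separation. CVaR at accuracy of order $H^{-5/2}$ requires $\Omega(2^H)$ episodes, even with one state and two actions. (Section 3)
2. We prove a dichotomy. A strictly risk-averse OCE is polynomially learnable on every bounded range exactly when its utility is real-analytic. (Sections 3 and 4)
3. We give an algorithm that learns every OCE from $(SAH/\varepsilon)^{O(\varepsilon^{-2/5})}$ episodes. The exponent $2/5$ matches our lower bound for CVaR. (Section 5)

### 1.1 Related Works

**Risk-sensitive RL.** Polynomial bounds for static CVaR and OCE (Wang et al., 2023, 2024; Chávez and Li, 2026; Chen, 2026) build on the state augmentation of Bäuerle and Ott (2011), and take per-step rewards to be observed or known. Work on risk-sensitive learning from preferences (Zhao et al., 2024; Ni and Lai, 2026) models the reward as a deterministic function of the trajectory, so no convolution has to be learned.

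**Outcome feedback.** For the mean, polynomial guarantees are known in tabular MDPs (Efroni et al., 2021), in linear MDPs (Cassel et al., 2024), and under coverage conditions (Jia et al., 2025; Chen et al., 2025). Chen et al. also separate outcome from per-step feedback exponentially, using a nonlinear reward class on a large domain. Our separation is tabular and is caused by the risk measure. The closest dichotomy we know is that of Han et al. (2021), between polynomial and non-polynomial link functions in adversarial combinatorial bandits. Their adversary may correlate rewards, whereas ours are independent.

**Techniques.** Our lower bounds start from Khinchin's observation that convolution has no cancellation law (Feller, 1971, §XV.2a). The fact that continuous noise hides a lattice is also familiar from cryptography (Regev, 2009). Slow deconvolution rates (Carroll and Hall, 1988) do not imply our results, since a learner can evaluate any fixed policy at the parametric rate. Our upper bounds borrow the approximation of utilities by exponential sums from Li and Deshpande (2011), who used it for planning with known laws.

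## 2 Preliminaries

We consider an MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state. The transition kernels $P_h(s,a)$ and the reward laws $R_h(s,a)$ on $[0,1]$ are unknown. Given the sequence of states and actions, the rewards $r_h\sim R_h(s_h,a_h)$ are independent. As in Wang et al. (2024), $Z\in[0,1]$ almost surely under every policy.

In each episode, the learner observes the states and actions, and then $Z$. A policy may randomize and may depend on all past states and actions. We write $\mathrm{OCE}_u^\star$ for the best value of such a policy, so the comparator does not see the rewards either.

For $\varepsilon\le1/2$, the *sample complexity* $N_u(S,A,H,\varepsilon)$ is the least $K$ for which some learner, after at most $K$ episodes, outputs $\hat\pi$ with
$$\mathbb E[\mathrm{OCE}^\star_u-\mathrm{OCE}_u(\hat\pi)]\le\varepsilon$$
in every such MDP. Computation is unrestricted. We call $\mathrm{OCE}_u$ *polynomially learnable* if $N_u\le(SAH/\varepsilon)^{n_0}$ for some integer $n_0=n_0(u)$.

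Throughout, $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. It is *strictly risk-averse* if $u(t)<t$ for all $t\ne0$. Let $V_u=\max_{[-1,1]}|u|$. We write $\|\cdot\|$ for the total variation norm, $*$ for convolution, and $\hat\mu(\theta)=\int e^{i\theta x}\mu(dx)$. The positive constants $c,C$ may change from line to line.

We use three standard facts. The OCE commutes with shifts. It is convex in the law of the return. For laws on $[0,1]$, the maximum is attained at some $b\in[0,1]$, so $|\mathrm{OCE}_u(\mu)-\mathrm{OCE}_u(\nu)|\le V_u\|\mu-\nu\|$.

### 2.1 Convolution Locks for OCE

Both lower bounds use reward laws that become indistinguishable after one convolution.

**Definition 1.** An *$(L,\lambda)$-lock* consists of a background law $B$, a decoy law $\nu$ and key laws $\mu_1,\dots,\mu_L$ such that:

1. $\|(\mu_h-\nu)*\nu\|\le\lambda$ for every $h$;
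2. there are intervals $I_0,\dots,I_L$ of total length at most $1$, where $I_0$ supports $B$, and $I_h$ supports $\nu$ and $\mu_h$.

Its *gap* is $g=\mathrm{OCE}_u(B*\mu_1*\dots*\mu_L)-\mathrm{OCE}_u(B*\nu^{*L})$.

**Lemma 1.** *Let $A\ge2$, and suppose there is an $(L,\lambda)$-lock with $L\lambda\le A^{-L}$. Every learner that uses $K\le A^L/8$ episodes has expected sub-optimality at least $(g-V_uL\lambda)/2$ in some MDP with one state, $A$ actions and horizon $L+1$.*

*Proof.* We may assume $g>V_uL\lambda$. Draw a secret $a^\star\in[A]^L$ uniformly. At step $h\le L$, action $a^\star_h$ has reward law $\mu_h$, and all other actions have law $\nu$. At step $L+1$, every action has law $B$. Shifting each step's rewards by a constant makes them nonnegative and puts $Z$ in $[0,1]$.

Any sequence $a\ne a^\star$ contains a decoy. Using that decoy to replace the keys one at a time shows that its return law is within $L\lambda$ of $B*\nu^{*L}$. A policy $\pi$ is a distribution over action sequences. By convexity, its sub-optimality is at least $(1-\pi(a^\star))(g-V_uL\lambda)$.

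Couple the learner with a run in which every return has law $B*\nu^{*L}$, independently of $a^\star$. The runs diverge with probability at most $K(A^{-L}+L\lambda)$. Hence $\mathbb E[\hat\pi(a^\star)]\le(2K+1)A^{-L}\le1/2$. ∎

**Remark: locks are easy with per-step feedback.** Suppose the rewards were revealed, even after the episode. Each reward law could then be estimated in Wasserstein distance at the parametric rate. This distance is subadditive under convolution, so polynomially many episodes would suffice.

## 3 Lower Bounds with Convolution Locks

In this section, we construct two locks. The first gives the separation for CVaR.

**Theorem 1 (Exponential separation).** *Let $u$ be the $\mathrm{CVaR}_\tau$ utility, with $\tau\in(0,1)$. There is $c_\tau>0$ such that, for all $A\ge2$ and $1\le L<H$,*
$$\varepsilon\le\frac{c_\tau}{L^{5/2}\log A}\quad\Longrightarrow\quad N_u(1,A,H,\varepsilon)>\frac{A^L}{8}.$$

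With $L=H-1$, the number of episodes is a constant fraction of the number of action sequences in the lock. In particular, no algorithm has CVaR regret $\mathrm{poly}(S,A,H)\,K^{1-\alpha}$ for any $\alpha>0$.

The second lock shows that any failure of analyticity is an obstruction, even for an infinitely differentiable utility.

**Theorem 2 (Analyticity is necessary).** *If $u$ is strictly risk-averse and $\mathrm{OCE}_u$ is polynomially learnable, then $u$ is real-analytic on $(-1,1)$.*

### 3.1 Proof for CVaR (Theorem 1)

The decoy is a nearly band-limited density, and the key is its restriction to a lattice. A sum of keys stays on the lattice, which the hinge detects. A single decoy erases the lattice.

**The two laws.** Let $m=\lceil C_\tau L\log A\rceil$ with $C_\tau$ large. Let $p$ be the probability density proportional to
$$\Big(\frac{\sin(x/4)}{x/4}\Big)^4e^{-x^2/(2m)}.$$
The first factor has a finite second moment, and its Fourier transform is nonnegative and supported on $[-1,1]$. The second factor convolves that transform with a Gaussian of variance $1/m$. Therefore, with absolute constants,
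$$0\le\hat p\le1,\qquad \hat p(\theta)\ge1-C\theta^2,\qquad \hat p(\theta)\le Ce^{-m(|\theta|-1)^2/2}\ \text{ for }|\theta|\ge1. \tag{1}$$

Let $\tilde\mu=\sum_{j\in\mathbb Z}p(j)\delta_j$. By Poisson summation, its transform is $\hat p+s$, where
$$s(\theta)=\sum_{j\ne0}\hat p(\theta-2\pi j)\ge0.$$
Its total mass is $1+s(0)\le 1+Ce^{-cm}$. Let $\nu$ and $\mu$ be the normalized restrictions of $p$ and $\tilde\mu$ to $[-m,m]$. Both are symmetric, and
$$\|\nu-p\|+\|\mu-\tilde\mu\|\le Ce^{-cm}. \tag{2}$$
All $L$ keys equal $\mu$.

**One decoy hides a key.** The transform of $(\tilde\mu-p)*p$ is $s\hat p$. For each $j\neq0$, either $|\theta|\ge\pi|j|$ or $|\theta-2\pi j|\ge\pi|j|$. So (1) gives $\int s\hat p\le Ce^{-cm}$, and the density of $(\tilde\mu-p)*p$ is bounded in absolute value by $Ce^{-cm}$. Since $(\mu-\nu)*\nu$ is supported on $[-2m,2m]$, (2) gives
$$\|(\mu-\nu)*\nu\|\le\lambda:=Cme^{-cm}.$$

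**The hinge detects the keys.** Let $X_\mu\sim\mu^{*L}$ and $X_\nu\sim\nu^{*L}$. The identity $|x|=\frac1\pi\int(1-\cos\theta x)\,\theta^{-2}d\theta$ gives
$$\mathbb E|X_\nu|-\mathbb E|X_\mu|=\frac1\pi\int\frac{\hat\mu(\theta)^L-\hat\nu(\theta)^L}{\theta^2}\,d\theta .$$
By (2) and the inequality $(\hat p+s)^L-\hat p^L\ge s^L$, the numerator is at least $\hat p(\theta-2\pi)^L-CLe^{-cm}$. We use this bound for $|\theta|\ge e^{-cm/2}$. For smaller $|\theta|$, the integrand is at least $-Lm^2$, because $\mathbb EX_\mu^2\le Lm^2$. By (1), $\hat p(\theta-2\pi)^L\ge1/2$ when $|\theta-2\pi|\le c/\sqrt L$. Hence, for large $C_\tau$,
$$\mathbb E|X_\nu|-\mathbb E|X_\mu|\ge\frac{c}{\sqrt L}-CLm^2e^{-cm/2}\ge\frac{c}{2\sqrt L}. \tag{3}$$

**The lock.** Scale $\mu$ and $\nu$ by $1/(8Lm)$, so that sums of $L$ rewards lie in $[-1/8,1/8]$. Put $w=\min(\tau,1-\tau)$. Let $B$ take the values $-1/4,\,0,\,1/4$ with probabilities $\tau-w/2,\ w,\ 1-\tau-w/2$.

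Then $0$ is a $\tau$-quantile of $B*\nu^{*L}$, so $b=0$ is optimal for this law. Evaluate the all-key law at $b=0$ as well. When the background is $\pm1/4$, the hinge is linear on the relevant range and both sums have mean zero. When it is $0$, symmetry gives $\mathbb E\min(X,0)=-\mathbb E|X|/2$. By (3),
$$g\ge\frac w\tau\cdot\frac{c}{L^{3/2}m}.$$
For large $C_\tau$ we have $L\lambda\le A^{-L}$ and $V_uL\lambda\le g/2$. Lemma 1 gives sub-optimality at least $g/4$, which exceeds $\varepsilon$ if $c_\tau$ is small. Longer horizons are obtained by adding steps with zero reward. ∎

### 3.2 Proof for Non-Analytic Utilities (Theorem 2)

We use the Fourier–Bros–Iagolnitzer (FBI) criterion (Berhanu et al., 2008, Chapter V). For a bounded, measurable, compactly supported function $v$, let
$$F(t,\theta)=\int v(t+x)\,e^{-i\theta x-|\theta|x^2}dx.$$
If $|F(t,\theta)|\le Ce^{-c|\theta|}$ for all $\theta\in\mathbb R$ and all $t$ near $t_0$, then $v$ agrees almost everywhere near $t_0$ with a real-analytic function.

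Take $v=u\mathbf 1_{[-1,1]}$ and fix $a\in(0,1)$. Suppose $N_u\le(SAH/\varepsilon)^{n_0}$, and set $L=2n_0+1$ and $\eta=(1-a)/3$. We bound $F(t,\theta)$ for $|t|\le a$ and large $\theta>0$. Constants may depend on $u,a,L$, but not on $t,\theta$.

**The laws.** Let $p$ be the centered Gaussian density of variance $1/(2L\theta)$. Completing the square gives
$$(pe^{i\alpha\cdot})*(pe^{i\alpha'\cdot})(x)=(p*p)(x)\,e^{i(\alpha+\alpha')x/2}\,e^{-(\alpha-\alpha')^2/(8L\theta)}. \tag{4}$$
Let $\nu$ and $\mu_h$ be the normalized restrictions of $p(x)$ and $p(x)(1+\cos(\theta x+\phi_h))$ to $|x|\le\eta/(2L+2)$. Here $\phi_1=\phi$ is chosen below, and the other phases are $0$. Restricting and normalizing changes each measure by at most $Ce^{-cs}$ in norm with $s=\theta$. By (4),
$$\|(\mu_h-\nu)*\nu\|\le\lambda:=Ce^{-c\theta}.$$

Expand each key into its frequencies $0,\theta,-\theta$. In the convolution of all keys, every term that mixes two frequencies is exponentially small by (4). So $\mu_1*\dots*\mu_L$ is within $Ce^{-c\theta}$ of the measure with density
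$$\sqrt{\theta/\pi}\;e^{-\theta x^2}\big(1+2^{1-L}\cos(\theta x+\phi)\big). \tag{5}$$

**The background.** By strict risk aversion, there is $\kappa>0$ with $u'\ge1+\kappa$ on $(-\infty,-\eta/2]$ and $u'\le1-\kappa$ on $[\eta/2,\infty)$, almost everywhere. Let $\ell$ bound $|u'-1|$ on $[-1,1]$, and put $w=\kappa/(\kappa+\ell)$. Define
$$B=w\,\delta_t+w_-\,\delta_{-\eta}*\nu+w_+\,\delta_\eta*\nu,\qquad w_-+w_+=1-w.$$
The supporting intervals have total length at most $a+3\eta=1$.

A sum of $L+1$ decoys lies in $[-\eta/2,\eta/2]$. So the mean of $u'$ under $B*\nu^{*L}$ is at least $1$ when $w_+=0$, and at most $1$ when $w_-=0$. Choose the weights to make it equal to $1$. Then $b=0$ is optimal for $B*\nu^{*L}$.

Evaluate the all-key law at $b=0$. The last two components of $B$ contain a decoy, so their contribution to the gap is at most $V_uL\lambda$ in absolute value. By (5), the best phase $\phi$ gives
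$$g\ge w\,2^{1-L}\sqrt{\theta/\pi}\,|F(t,\theta)|-Ce^{-c\theta}.$$

**Applying the learner.** Take $A=\lfloor e^{c\theta/(2L)}\rfloor$ and $\varepsilon=1/A$. For large $\theta$, we have $L\lambda\le A^{-L}$, and the assumed learner uses at most $(A^2(L+1))^{n_0}\le A^L/8$ episodes. Lemma 1 forces $g\le2/A+V_uL\lambda$. Thus $F(t,\theta)$ decays exponentially as $\theta\to\infty$, uniformly over $|t|\le a$. Negative $\theta$ follow by conjugation. Since $u$ is continuous, the FBI criterion shows that it is analytic on $(-a,a)$, for every $a<1$. ∎

## 4 Algorithm with Laplace Transforms

In this section, we prove the converse of Theorem 2. Locks exploit frequencies at which a characteristic function nearly vanishes. Real Laplace transforms stay away from zero, so their logarithms are stable and additive along a trajectory.

**Theorem 3 (Analyticity is sufficient).** *If $u$ agrees on $[-1,1]$ with a function that is analytic near $[-1,1]$, then $\mathrm{OCE}_u$ is polynomially learnable.*

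Allowing returns in $[0,R]$ amounts to replacing $u(t)$ by $u(Rt)/R$. Theorems 2 and 3 therefore give the following.

**Corollary 1 (Dichotomy).** *A strictly risk-averse OCE is polynomially learnable on every bounded range of returns if and only if its utility is real-analytic on $\mathbb R$.*

For example, entropic risk is polynomially learnable. The mean-variance utility of Wang et al. (2024) equals $t-\alpha t^2$ up to $t=1/(2\alpha)$ and is constant afterwards. For returns in $[0,1]$, it is polynomially learnable exactly when $\alpha\le1/2$.

### 4.1 Learning the Stable Transforms

In both upper bounds, it suffices to reach sub-optimality $O_u(\varepsilon)$ for sufficiently small $\varepsilon$. We may ignore events of probability $O(\varepsilon)$. In particular, by Markov's inequality, a phase of random length can be cut off at $1/\varepsilon$ times a bound on its expected length.

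View the MDP as a layered graph with nodes $(h,s)$, a single terminal node, and at most $d=S^2AH$ edges $x=(h,s,a,s')$. A *path* $\omega$ is the set of $H$ edges of a trajectory. Put $Q=2d/\varepsilon$ and $p_0=\varepsilon/d^3$. The next two lemmas are routine, and are proved in Appendix A.

**Lemma 2 (Exploration).** *With $\mathrm{poly}(Q)$ episodes and probability $1-O(\varepsilon)$, one finds kernels $\hat P$, an edge set $G$ and a Markovian policy $\bar\pi$ such that:*

1. *under any policy, the probability of any set of paths differs by at most $\varepsilon/2$ between $P$ and $\hat P$;*
2. *every policy has $\Pr(\omega\not\subseteq G)\le2\varepsilon$;*
3. *under $\bar\pi$, every $x\in G$ has $\Pr(x\in\omega\subseteq G)\ge p_0/2$.*

A *reward model* $M$ assigns a law $M_x$ on $[0,1]$ to each $x\in G$, such that the sum of independent rewards along every path in $G$ is at most $1$. By item 3, every edge of $G$ lies on a path in $G$ and has positive transition probability. So the true laws form a reward model $M^\star$. For $\operatorname{Re}\zeta\le0$ and an edge set $\sigma$, define
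$$\varphi^M_x(\zeta)=\int e^{\zeta r}M_x(dr),\qquad f^M_\sigma(\zeta)=\prod_{x\in\sigma}\varphi_x^M(\zeta),\qquad \Delta^M_\omega=f^M_\omega-f^{M^\star}_\omega.$$

Consider up to $n$ sequentially collected records $(\omega_j,Z_j)$ with $\omega_j\subseteq G$. Given the past and $\omega_j$, the return $Z_j$ has its true law. Fix a finite set $\mathcal Z$ of parameters $\zeta$, and let $\beta=C\sqrt{nd\log(nH|\mathcal Z|/\varepsilon)}$. We say that $M$ *passes* on the first $t$ records if, for each $\zeta\in\mathcal Z$, the vector $\varphi^M(\zeta)$ minimizes
$$\sum_{j\le t}\Big|\prod_{x\in\omega_j}\varphi_x-e^{\zeta Z_j}\Big|^2 \tag{6}$$
to within $2\beta$ over complex vectors with all $|\varphi_x|\le1$.

**Lemma 3 (Regression).** *With probability $1-\varepsilon$, the following holds for all $t\le n$. The model $M^\star$ passes, and every passing $M$ satisfies $\sum_{j\le t}|\Delta^M_{\omega_j}(\zeta)|^2\le4\beta$ for all $\zeta\in\mathcal Z$. If the paths are i.i.d., it also satisfies $t\,\mathbb E|\Delta^M_\omega(\zeta)|^2\le4\beta$.*

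We now pass from average accuracy to accuracy on every path. This step is a version of the change of trajectory measure argument of Jia et al. (2025).

**Lemma 4.** *Let $k\ge1$ and $\gamma\in(0,1)$. With $\mathrm{poly}(Q,e^k,1/\gamma)$ episodes and probability $1-O(\varepsilon)$, one finds a set $\mathcal M_0\ni M^\star$ of reward models such that $|\Delta^M_\omega(\zeta)|\le\gamma$ for all $M\in\mathcal M_0$, all paths $\omega\subseteq G$ and all $\zeta\in[-k,0]\cup i[-1,1]$.*

*Proof.* Let $\mathcal Z$ be a $\gamma/4$-net of these parameters. Path transforms are $1$-Lipschitz in $\zeta$, so accuracy $\gamma/2$ on $\mathcal Z$ suffices. Run $\bar\pi$ until $n$ paths in $G$ have been recorded, and let $\mathcal M_0$ be the set of passing models. The law $\rho$ of a recorded path is proportional to a product of edge weights, so it is a Markov chain.

Fix $M\in\mathcal M_0$ and $\zeta\in\mathcal Z$. Using principal logarithms, put $D_x=\log\varphi^M_x-\log\varphi^{M^\star}_x$ and $D(\omega)=\sum_{x\in\omega}D_x$. For real $\zeta$, path transforms lie in $[e^{-k},1]$. For $\zeta=i\theta$ with $|\theta|\le1$, their real parts are at least $\cos1>1/2$, and the arguments of the edge factors sum to at most $1$ in absolute value. In both cases $D(\omega)=\log f^M_\omega-\log f^{M^\star}_\omega$, and
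$$|\Delta_\omega^M|\le|D(\omega)|\le e^k|\Delta_\omega^M|.$$

Let $\Phi(v)$ be the $\rho$-expected sum of $D_x$ after node $v$, given that $v$ is visited. For an edge $x$ from $v$ to $v'$, put $\delta_x=D_x+\Phi(v')-\Phi(v)$. Every path in $G$ satisfies $D(\omega)=\Phi(v_1)+\sum_{x\in\omega}\delta_x$, where $v_1$ is the initial node. Under $\rho$, the $\delta_x$ are martingale differences, so
$$\mathbb E_\rho|D|^2=|\Phi(v_1)|^2+\sum_{x\in G}\rho(x\in\omega)\,|\delta_x|^2.$$
The left side is at most $4e^{2k}\beta/n$ by Lemma 3, and $\rho(x\in\omega)\ge p_0/2$. Hence every path in $G$ has
$$|D(\omega)|\le(H+1)e^k\sqrt{8\beta/(np_0)}.$$
This is at most $\gamma/2$ for some $n=\mathrm{poly}(Q,e^k,1/\gamma)$. ∎

### 4.2 Proof for Analytic Utilities (Theorem 3)

The *plug-in policy* of a model $M$ is obtained by maximizing, over $\pi$ and $b\in[0,1]$,
$$b+\sum_{\omega\subseteq G}\hat P^\pi(\omega)\,\mathbb E^M[u(Z-b)\mid\omega]. \tag{7}$$
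Suppose the conditional expectations in (7) are $O_u(\varepsilon)$-accurate for all $b$, except on a set of paths that has $\hat P$-probability at most $\varepsilon$ under every policy. By Lemma 2, the objective (7) is then uniformly $O_u(\varepsilon)$-accurate. So the plug-in policy is $O_u(\varepsilon)$-optimal.

The function $y\mapsto u(-\log y)$ on $[1/e,e]$ extends analytically to a neighborhood of that interval. By Bernstein's theorem, its best polynomial approximations converge geometrically (DeVore and Lorentz, 1993). So for some $k=O_u(\log(1/\varepsilon))$,
$$\Big|u(t)-\sum_{j=0}^k\alpha_je^{-jt}\Big|\le\varepsilon\qquad\text{on }[-1,1].$$
A degree-$k$ polynomial bounded by $V_u+1$ on $[1/e,e]$ has $\sum_j|\alpha_j|\le(V_u+1)e^{Ck}$. For every model, $\mathbb E^M[u(Z-b)\mid\omega]$ is within $\varepsilon$ of $\sum_j\alpha_je^{jb}f^M_\omega(-j)$.

Apply Lemma 4 with $\gamma=\varepsilon e^{-(C+1)k}$, and return the plug-in policy of any $M\in\mathcal M_0$. This uses $Q^{O_u(1)}$ episodes. ∎

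## 5 Algorithm with Adaptive Exploration

In this section, we show that the lock of Theorem 1 is essentially the hardest instance.

**Theorem 4.** *For every utility $u$, there is a constant $C_u$ such that*
$$N_u(S,A,H,\varepsilon)\le(SAH/\varepsilon)^{C_u\varepsilon^{-2/5}}.$$

Together with Theorem 1, this determines the exponent for CVaR.

**Corollary 2 (Exact exponent).** *Let $u$ be the $\mathrm{CVaR}_\tau$ utility, with $\tau\in(0,1)$ fixed. Suppose $A\ge2$, $H\ge\varepsilon^{-2/5}$ and $SAH\le\mathrm{poly}(1/\varepsilon)$. Then, for small $\varepsilon$,*
$$c\,\varepsilon^{-2/5}\le\log N_u(S,A,H,\varepsilon)\le C\,\varepsilon^{-2/5}\log(1/\varepsilon).$$

The exponent balances two constraints. A lock hidden at frequency $\Theta$ can have only about $\sqrt\Theta$ layers before low frequencies expose it. A lock with $L$ layers at that frequency can move CVaR by only about $1/(\Theta\sqrt L)$. The constraints meet at $\Theta=L^2$ and $\varepsilon=L^{-5/2}$.

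For laws on $[0,1]$, define
$$\mathrm{dist}(\mu,\mu')=\sup_{b\in[0,1]}\big|\mathbb E_\mu|Z-b|-\mathbb E_{\mu'}|Z-b|\big|.$$
A concave Lipschitz function on $[0,1]$ is a constant plus a signed mixture of the functions $|z-b|$, with total weight at most twice its Lipschitz constant. So $\mathrm{dist}$ controls $\mathbb E\,u(Z-b)$ up to a factor $O_u(1)$. Write $M(\omega)$ for the return law of model $M$ on path $\omega$.

Set $L=\lceil\varepsilon^{-2/5}\rceil$ and $\gamma=Q^{-C_2L}$. The absolute constants $C_1$ and $C_2$ come from Lemma 5 and Proposition 1 below.

> **Algorithm 1: Adaptive exploration with outcome feedback**
>
> 1. Obtain $\hat P$ and $G$ from Lemma 2. Obtain $\mathcal M_0$ from Lemma 4 with $k=1$. Start a new, empty list of records.
> 2. Let $\mathcal M$ be the models in $\mathcal M_0$ that pass on these records, with $\mathcal Z=\{i\theta:\theta\in\mathbb N,\ \theta\le C_1/\varepsilon\}$.
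> 3. Call $\omega\subseteq G$ *uncertain* if $\mathrm{dist}(M(\omega),M'(\omega))>2\varepsilon$ for some $M,M'\in\mathcal M$.
> 4. If some policy follows an uncertain path with $\hat P$-probability above $\varepsilon$, run it once. Record $(\omega,Z)$ if $\omega$ is uncertain, and return to step 2.
> 5. Otherwise, output the plug-in policy of any $M\in\mathcal M$.

The algorithm follows the "knows what it knows" template of Li et al. (2008). Its analysis rests on the following bound, which plays the role of an eluder dimension (Russo and Van Roy, 2013).

**Proposition 1.** *Let $C_2$ be a large enough absolute constant. Suppose that reward models $M_1,\dots,M_T$ and paths $\omega_1,\dots,\omega_T\subseteq G$ satisfy, for every $t$:*

- *(a) $|\Delta^{M_t}_\omega(i\theta)|\le\gamma$ for all paths $\omega\subseteq G$ and all $\theta\in[-1,1]$;*
- *(b) $|\Delta^{M_t}_{\omega_j}(i\theta)|\le\gamma$ for all $j<t$ and all positive integers $\theta\le C_1/\varepsilon$;*
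- *(c) $\mathrm{dist}(M_t(\omega_t),M^\star(\omega_t))>\varepsilon$.*

*Then $T\le Q^{CL}$.*

*Proof of Theorem 4.* Work on the events of Lemmas 2–4, and suppose that $n$ records are made. The $t$-th recorded path is uncertain, so some model $M_t$ that belongs to $\mathcal M$ at that time satisfies (c). Since $M_t\in\mathcal M_0$, it also satisfies (a).

By Lemma 3, at most $\chi=4\beta C_1/(\varepsilon\gamma^2)$ indices $j<t$ violate the inequality in (b). Greedy coloring splits the records into at most $\chi+1$ subsequences, each satisfying (b). Proposition 1 gives $n\le(\chi+1)Q^{CL}$. Since $\beta=O(\sqrt{nd\log(nQ)})$, this fails for $n=Q^{C'L}$ with $C'$ large. We use this $n$ to define the test, so fewer than $n$ records are ever made.

Each episode in step 4 is recorded with probability at least $\varepsilon/2$. The algorithm therefore stops within $Q^{O(L)}$ episodes. At that point, every model in $\mathcal M$ is within $2\varepsilon$ of $M^\star$ on every path that is not uncertain. By the discussion after (7), the output is $O_u(\varepsilon)$-optimal. ∎

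### 5.1 The First Frequency of Disagreement

We first show that high frequencies affect $\mathrm{dist}$ only when the return is concentrated.

**Lemma 5.** *There are absolute constants $c_0,c_1,C_1>0$ with the following property. Let $\mu,\mu^\star$ be laws on $[0,1]$ with $\mathrm{dist}(\mu,\mu^\star)>\varepsilon$.*

1. *There is a least positive integer $\Theta$ with $|\hat\mu(\Theta)-\hat\mu^\star(\Theta)|>c_0\varepsilon$, and $\Theta\le C_1/\varepsilon$.*
2. *If a law $\mu'$ on $[0,1]$ has $|\hat\mu'(\theta)-\hat\mu^\star(\theta)|\le c_0\varepsilon$ for all integers $0<\theta<\Theta$, then it gives mass at least $c_1\varepsilon\Theta$ to some interval of length $1/\Theta$.*

*Proof.* Let $\Theta$ be any positive integer such that $\hat\mu$ and $\hat\mu^\star$ are $c_0\varepsilon$-close at all integers $0<\theta<\Theta$. Let $J$ be the Jackson kernel, the probability density on $\mathbb R/2\pi\mathbb Z$ proportional to $(\sin(\lceil\Theta/2\rceil y/2)/\sin(y/2))^4$. It is a trigonometric polynomial of degree less than $\Theta$. It satisfies $J(y)\le C\Theta(1+\Theta|y|)^{-4}$ for $|y|\le\pi$, and $J(y)\ge c\Theta$ for $|y|\le1/\Theta$.

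Consequently, $q(\mu)=\Theta^{-1}\max(\mu*J)$ is within constant factors of the largest mass that $\mu$ gives to an interval of length $1/\Theta$. Expanding $J$ in its Fourier series shows that $q$ differs by at most $c_0\varepsilon$ between laws that are $c_0\varepsilon$-close below $\Theta$.

Let $\Lambda$ be the periodic extension of $|y|$ from $[-\pi,\pi]$. For $|z|\le1$, the second difference $\Lambda(z+y)+\Lambda(z-y)-2\Lambda(z)$ vanishes when $|y|\le|z|$. It is always at most $2|y|$ in absolute value. Hence
$$|(\Lambda*J)(z)-|z||\le\frac{C}{\Theta(1+\Theta|z|)^2}.$$
Summing over intervals of length $1/\Theta$, we see that replacing $|Z-b|$ by $(\Lambda*J)(Z-b)$ changes its $\mu$-expectation by at most $Cq(\mu)/\Theta$. The nonconstant Fourier coefficients of $\Lambda$ have absolute sum $\pi/2$. Therefore
$$\varepsilon<\mathrm{dist}(\mu,\mu^\star)\le2c_0\varepsilon+\frac{C\,(2q(\mu^\star)+c_0\varepsilon)}{\Theta}.$$
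For small $c_0$, this gives $q(\mu^\star)\ge c\varepsilon\Theta$, with $c$ independent of $c_0$. Since $q\le C$, we obtain $\Theta\le C_1/\varepsilon$. The largest admissible $\Theta$ is the integer in item 1. Taking $c_0\le c/2$ gives $q(\mu')\ge c\varepsilon\Theta/2$, which proves item 2. ∎

We combine this with the inequality of Esseen (1968). If a sum of independent variables $X_h$ falls in some interval of length $1/\Theta$ with probability $q$, then
$$\sum_h\mathbb E\min\{1,\Theta^2(X_h-X_h')^2\}\le C/q^2,$$
where $X'_h$ is an independent copy of $X_h$. Since $1-\cos y\le2\min(1,y^2)$, it follows that
$$\sum_h\big(1-|\mathbb Ee^{i\Theta X_h}|^2\big)\le C/q^2. \tag{8}$$

### 5.2 Proof for the Main Counting Bound (Proposition 1)

Assign to each index $t$ the frequency that Lemma 5 gives for $M_t(\omega_t)$ and $M^\star(\omega_t)$. There are at most $C_1/\varepsilon$ frequencies. By passing to a subsequence, we may assume that all indices have the same frequency $\Theta$.

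Write $f_t(\omega)$, $f_\star(\omega)$ and $\varphi^t_x$ for the transforms at $i\Theta$. Put $\Delta_t=f_t-f_\star$ and $\varepsilon_0=c_0\varepsilon$. Then
$$|\Delta_t(\omega_t)|>\varepsilon_0,\qquad|\Delta_t(\omega_j)|\le\gamma\quad(j<t). \tag{9}$$

**Case 1: $\Theta\le L^2$.** We cut paths into segments of small total reward, and extrapolate from low frequencies on each segment.

For a model $M$, let $W^M(v)\in[0,1]$ be the largest total reward that $M$ allows in $G$ after node $v$. Any segment from $v$ to $v'$ has reward at most $W^M(v)-W^M(v')$. The *signature* of $t$ is the set of edges of $\omega_t$ across which $\lfloor LW^{M_t}\rfloor$ or $\lfloor LW^{M^\star}\rfloor$ drops. It has at most $2L$ edges, so there are at most $(d+1)^{2L}$ signatures. We show that no two indices share one.

Suppose that $j<t$ share a signature. Removing its edges cuts $\omega_j$ and $\omega_t$ into at most $2L+1$ pairs of segments $\sigma\subseteq\omega_j$ and $\sigma'\subseteq\omega_t$ with the same endpoints. For each of the models $M_j,M_t,M^\star$, the value of $\lfloor LW\rfloor$ is the same at the two endpoints. So both segments have reward at most $1/L$ under all three models.

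For any two $M,M'$ of these models, define
$$\psi(\theta)=\big(f^M_\sigma f^{M'}_{\sigma'}-f^M_{\sigma'}f^{M'}_\sigma\big)(i\theta).$$
This is the Fourier transform of a signed measure on $[0,2/L]$ of norm at most $2$.

Let $\omega^\circ\subseteq G$ be the path $\omega_j$ with $\sigma$ replaced by $\sigma'$. Then
$$\psi\cdot f^M_{\omega_j\setminus\sigma}\,f^{M'}_{\omega_j\setminus\sigma}=f^M_{\omega_j}f^{M'}_{\omega^\circ}-f^M_{\omega^\circ}f^{M'}_{\omega_j}.$$
For $|\theta|\le1$, the right side has modulus at most $4\gamma$ by (a). Each factor multiplying $\psi$ has modulus at least $\cos1>1/2$. Thus $|\psi|\le16\gamma$ on $[-1,1]$.

Let $m=30L$. The degree-$m$ Taylor polynomial of $\psi$ has error at most $2(2|\theta|/L)^{m+1}/(m+1)!$. By Chebyshev's extremal inequality, a degree-$m$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $(2\Theta)^m$ at $\Theta$. Combining these facts with $\Theta\le L^2$,
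$$|\psi(\Theta)|\le16\gamma(2L^2)^m+\frac{3(4L)^{m+1}}{(m+1)!}\le16\gamma(2L^2)^{30L}+3e^{-30L}=:\xi.$$

Let $y_M=(f^M_{\omega_j},f^M_{\omega_t})(i\Theta)\in\mathbb C^2$. The signature edges contribute a common factor to both terms of $\det(y_M,y_{M'})$. Exchanging the segments one pair at a time therefore gives $|\det(y_M,y_{M'})|\le(2L+1)\xi$. By bilinearity,
$$\big|\Delta_j(\omega_j)\Delta_t(\omega_t)-\Delta_j(\omega_t)\Delta_t(\omega_j)\big|=\big|\det(y_{M_j}-y_{M^\star},\,y_{M_t}-y_{M^\star})\big|\le3(2L+1)\xi.$$
With (9), this gives $\varepsilon_0^2\le2\gamma+3(2L+1)\xi$. Since $\varepsilon_0\ge c_0L^{-5/2}$, this is false for small $\varepsilon$ and large $C_2$. Hence $T\le(d+1)^{2L}$.

**Case 2: $\Theta>L^2$.** For every $j\le t$, the transform of $M_t(\omega_j)$ is $\varepsilon_0$-close to that of $M^\star(\omega_j)$ at all positive integers below $\Theta$. This holds by (b) if $j<t$, and by the choice of $\Theta$ if $j=t$. Since $\varepsilon\Theta\ge L^{-1/2}$, Lemma 5 and (8) give an integer $U\le CL$ such that
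$$\sum_{x\in\omega_j}\big(1-|\varphi_x^t|^2\big)\le U\qquad(j\le t).$$

Call an edge *$t$-small* if $|\varphi^t_x|\le1/2$. Each $\omega_j$ with $j\le t$ has at most $2U$ such edges. The product of $|\varphi_x^t|$ over its other edges is at least $e^{-U}$, because $-\log y\le2(1-y)$ on $[1/4,1]$.

Put $\eta=\varepsilon_0e^{-U}/8$ and $m=4d^2$. Take $C_2$ large enough that $4m\gamma/\eta<\varepsilon_0$. We count two kinds of indices separately.

*Indices with $|f_\star(\omega_t)|\ge\eta$.* Suppose there are $m$ of them. The indicator vectors of their paths have $2^m>(m+1)^d$ subset sums, so two sums coincide. Thus there are disjoint nonempty index sets $I,I'$ whose paths use the same multiset of edges.

Let $t$ be the largest index in $I\cup I'$, and put $z_j=f_t(\omega_j)/f_\star(\omega_j)$. Transforms are multiplicative, so $\prod_{j\in I}z_j=\prod_{j\in I'}z_j$. By (9), $|z_j-1|\le\gamma/\eta$ for all $j\ne t$ in these sets. Hence
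$$|\Delta_t(\omega_t)|\le|z_t-1|\le4m\gamma/\eta<\varepsilon_0,$$
which contradicts (9). So there are fewer than $4d^2$ such indices.

*Indices with $|f_\star(\omega_t)|<\eta$.* For two such indices $j<t$, (9) gives $|f_t(\omega_t)|\ge\varepsilon_0/2$ and $|f_t(\omega_j)|<2\eta$. Group the indices $t$ by the set $\Sigma$ of $t$-small edges on $\omega_t$. There are at most $(d+1)^{2U}$ groups.

Fix a group, and let $E_t$ be the set of $t$-small edges outside $\Sigma$. Then $E_t\cap\omega_t=\emptyset$. For $j<t$ in the group, $\omega_j$ contains $\Sigma$. If $\omega_j$ avoided $E_t$, we would have
$$|f_t(\omega_j)|\ge e^{-U}\prod_{x\in\Sigma}|\varphi^t_x|\ge e^{-U}|f_t(\omega_t)|\ge4\eta,$$
which is false. Therefore $1\le|E_t\cap\omega_j|\le2U$.

We finish with the polynomial method for set intersections (Frankl and Wilson, 1981). The function
$$\omega\mapsto\prod_{l=1}^{2U}\big(l-|E_t\cap\omega|\big)$$
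is a polynomial of degree at most $2U$ in the edge indicators. It is nonzero at $\omega_t$ and vanishes at every earlier path of the group. These polynomials are therefore linearly independent, so the group has at most $(d+1)^{2U}$ members.

Altogether, $T\le4d^2+(d+1)^{4U}\le Q^{CL}$. ∎

## 6 Conclusion

In this paper, we showed that reducing risk-sensitive RL to risk-neutral RL depends on seeing the individual rewards. Under outcome feedback, CVaR requires $\exp(\tilde\Theta(\varepsilon^{-2/5}))$ episodes in the worst case, and analyticity of the utility decides which strictly risk-averse OCEs are polynomially learnable. For polynomial worst-case guarantees, one must therefore collect finer feedback, restrict the reward laws, or use an analytic utility.

Our upper bounds are statistical, and we make no claim about their running time. It also remains to close the logarithmic gap in Corollary 2 and to treat rich observations.

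## References

- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.
- A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance*, 2007.
- S. Berhanu, P. Cordaro and J. Hounie. *An Introduction to Involutive Structures*. Cambridge University Press, 2008.
- R. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *JASA*, 1988.
- A. Cassel, H. Luo, A. Rosenberg and D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. *ICML*, 2024.
- C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.
- F. Chen, Z. Jia, A. Rakhlin and T. Xie. Outcome-based online reinforcement learning: algorithms and fundamental limits. 2025.
- Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.
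- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- Y. Efroni, N. Merlis and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- P. Frankl and R. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1981.
- Y. Han, Y. Wang and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.
- Z. Jia, A. Rakhlin and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*, 2025.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.
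- L. Li, M. Littman and T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.
- X. Ni and L. Lai. Robust risk-sensitive reinforcement learning from corrupted human feedback. arXiv:2609.38938, 2026.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.
- K. Wang, D. Liang, N. Kallus and W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323, 2024.
- Y. Zhao et al. RA-PbRL: provably efficient risk-aware preference-based reinforcement learning. *NeurIPS*, 2024.

## Appendix A: Proofs for the Exploration and Regression Steps

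*Proof of Lemma 2.* We estimate the transitions as in Kearns and Singh (2002). Put $\alpha=p_0/2$. Call $(h,s,a)$ *known* after $n_1$ visits, and estimate its kernel from those visits. Set $\hat P$ arbitrarily elsewhere. For some $n_1=\mathrm{poly}(Q)$, with probability $1-\varepsilon$, every known kernel has error at most $\alpha/(4H)$ in norm. Under any policy, the paths under $P$ and $\hat P$ can then be coupled to agree up to the first unknown triple, except with probability $\alpha/4$.

While some policy reaches an unknown triple with $\hat P$-probability above $\alpha/2$, run that policy. It reaches one with true probability at least $\alpha/4$, so this takes $O(SAHn_1/\alpha)$ episodes in expectation. Afterwards, the probabilities of any set of paths under $P$ and $\hat P$ differ by at most $\alpha$, for every policy. This proves item 1.

For each edge, choose a policy that maximizes its $\hat P$-probability. The average of their occupancy measures is the occupancy measure of a Markovian policy $\bar\pi$. Let $\hat\rho$ be its path law under $\hat P$. Under $\hat P$, no policy visits an edge with more than $d$ times its $\hat\rho$-probability.

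Start with $G$ equal to the set of all edges. While some $x\in G$ has $\hat\rho(x\in\omega\subseteq G)<p_0$, delete it. The remaining edges satisfy item 3, because $\alpha=p_0/2$.

Each deletion lowers $\hat\rho(\omega\subseteq G)$ by less than $p_0$, so every deleted edge has $\hat\rho$-probability at most $dp_0$. Any policy therefore leaves $G$ with $\hat P$-probability at most $d^3p_0=\varepsilon$. Item 2 now follows from item 1. ∎

*Proof of Lemma 3.* Each term of (6) lies in $[0,4]$ and is $4H$-Lipschitz in $\varphi$ for the maximum norm. Given the past and $\omega_j$, its mean is
$$\Big|\prod_{x\in\omega_j}\varphi_x-f^{M^\star}_{\omega_j}(\zeta)\Big|^2$$
plus a term that does not depend on $\varphi$.

Take a $1/(nH)$-net of the vectors $\varphi$, of size at most $(CnH)^{2d}$. Apply the Azuma–Hoeffding inequality with a union bound over the net, $\mathcal Z$ and $t\le n$. With probability $1-\varepsilon/2$, the sum (6) is within $\beta$ of the sum of its conditional means, for all $\varphi$, $\zeta$ and $t$.

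The sum of conditional means is minimized at $\varphi^{M^\star}(\zeta)$. So $M^\star$ passes, and every passing model exceeds this minimum by at most $4\beta$. For i.i.d. paths, the same argument without conditioning on $\omega_j$ gives the last claim, with a further failure probability of $\varepsilon/2$. ∎
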